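# A direct-sum theorem for understanding when abstract representations are independent of the neuronal nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many brain areas, each task variable is encoded along directions that do not change with the other variables. Wang, Johnston and Fusi proved that such abstract representations are optimal in two-layer networks trained to report binary variables. Their proof covers ReLU and, at infinite width, two families of saturating nonlinearities. We ask where this insensitivity to the nonlinearity comes from, and show that it is a property of the variables. Suppose that all values of a variable are related by symmetry, as for binary, categorical and circular variables. Then, for *every* activation function, the mean-field optimum for $d$ variables is the direct sum of $d$ one-variable optima. Among real-valued variables with finitely many levels, only the balanced binary variable has this property. For any other, some smooth increasing activation makes every optimum non-abstract. We also solve the finite-width problem for strictly concave activations, at widths that divide evenly among the variables. Every global minimum is purely selective, even for tanh, where mixed selectivity had been expected. Finally, expansive activations reverse the conclusion at finite width: with two variables and no bias, the parallelism score is exactly zero.

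## I. Introduction

Recordings in monkeys and humans show that task variables are often represented in an abstract format: changing one variable moves the population activity in the same direction whatever the values of the others [2, 3]. Networks trained on several tasks at once develop the same geometry [4, 5]. Since neurons differ widely in their input–output functions, an explanation of abstraction should say how much those functions matter.

Wang, Johnston and Fusi [1] analyzed two-layer networks with weight decay, whitened inputs and balanced binary labels. They proved that the global minima are abstract for ReLU. They extended the result, in the infinite-width limit, to rectified and odd activations with non-increasing $\phi(x)/x$, by replacing the activation with its tangent near the origin. They attributed the common outcome to the shared structure of the task.

We ask which part of that structure is responsible. Equivalently: **when can independent variables gain nothing by sharing neurons, whatever the nonlinearity?** Independence alone turns out to be insufficient. The key property is that all values of each variable look alike. Our proof restricts a network to a random "diagonal" of the stimulus set, on which all variables move together. It makes no assumption on the shape of the activation.

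Section II sets up the model. Section III proves the direct-sum theorem, and Section IV applies it at finite width. Section V proves the converse for real-valued variables. Section VI treats other inputs, other losses and expansive activations. The remaining proofs are in the Supplementary Information (SI).

## II. The analytical framework

### A. Data and network model

There are $P$ stimuli, and $\langle\cdot\rangle$ denotes the average over them. Each stimulus has a label $y=(y_1,\dots,y_d)$. Every $y_i$ lies in a finite set $S$ that spans a Euclidean space $V$. Under $\langle\cdot\rangle$, the $y_i$ are independent, identically distributed and centered. Several stimuli may share a label.

We call $S$ **homogeneous** if its values are equiprobable and a finite group $G$ of orthogonal maps of $V$ permutes them transitively. Examples are:

- the binary variable $S=\{\pm1\}$ of Ref. [1];
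- a categorical variable with centered one-hot labels;
- an angle on a regular polygon, labeled by its cosine and sine.

The network and loss are those of Ref. [1]:

$$\|Y-W_2\,\phi(WX)\|_F^2+\lambda_1\|W\|_F^2+\lambda_2\|W_2\|_F^2 .$$

The bias is included in $W$. Inputs are whitened, so the augmented input kernel is $K_X=cI+\mathbf 1\mathbf 1^T$.

A neuron is described by its readout $a=(a_1,\dots,a_d)\in V^d$ and its preactivation $h$, a real function of the stimulus. The least squared weight norm that produces $h$ is $h^TK_X^{-1}h$. After division by $P$, the loss at width $M$ becomes

$$\Big\langle\Big|y-\sum_{k=1}^M a_k\phi(h_k)\Big|^2\Big\rangle+\sum_{k=1}^M\big[\alpha Q(h_k)+\beta|a_k|^2\big],\tag{1}$$

where

$$Q(h)=\operatorname{Var}h+\eta\langle h\rangle^2,\qquad \alpha=\frac{\lambda_1}{c},\qquad\beta=\frac{\lambda_2}{P},\qquad\eta=\frac{c}{c+P}.$$

Ref. [1] takes $c=1$, and a network without biases has $\eta=1$. We treat $\alpha,\beta>0$ and $\eta\in(0,1]$ as free parameters.

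### B. Parallelism score and abstract representations

Let $r(y)$ be the mean hidden activity over stimuli with label $y$. A *coding vector* is the difference of $r$ between two labels that differ in one variable. The parallelism score ($PS$) is the average cosine between coding vectors for the same change in different contexts [2].

We call a representation **abstract** if it is additive, $r(y)=\sum_i r_i(y_i)$. If the coding vectors are nonzero, this gives $PS=1$.

Conversely, $PS=1$ implies additivity whenever coding vectors of different variables are not parallel. Indeed, changing two variables traces a quadrilateral whose opposite sides are parallel, and this must be a parallelogram. The proviso holds when the output is close to a positive multiple of $y$.

A representation is **modular** if each neuron depends on at most one variable. Modular representations are abstract.

### C. The mean-field energy and the optimality condition

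As in Refs. [1, 10, 11], we replace the set of neurons by a positive measure $\rho$ on pairs $(a,h)$:

$$E[\rho]=\langle|y-f_\rho|^2\rangle+\int\big[\alpha Q(h)+\beta|a|^2\big]\,d\rho,\qquad f_\rho=\int a\,\phi(h)\,d\rho .\tag{2}$$

We keep the total mass equal to $M$, so that the width remains a parameter. Let $\mathcal E_d(M)$ be the infimum of Eq. (2) over measures for which the integrals converge absolutely. A *minimizer* is a measure that attains it. A *global minimum* refers to an actual network, Eq. (1). The one-variable value $\mathcal E_1$ uses the stimulus set $S$ and the same $\alpha,\beta,\eta$.

The residual $\Lambda=y-f_\rho$ defines the single-neuron energy

$$e(a,h)=\alpha Q(h)+\beta|a|^2-2\langle(a\cdot\Lambda)\,\phi(h)\rangle .\tag{3}$$

The following facts are standard (SI §1).

**Lemma 1.** *Let $\phi$ be continuous.*

1. *A measure is a minimizer if and only if it is supported on global minimizers of its own $e$. All minimizers have the same output.*
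2. *If $\phi$ is bounded, minimizers exist.*
3. *Let $\phi$ be bounded, and take the mean-field scaling $\alpha=\alpha_0/M$, $\beta=\beta_0M$. As $M\to\infty$, the normalized representation kernels of global minima approach the set of kernels of mass-one minimizers with parameters $\alpha_0,\beta_0$.*

## III. Homogeneous variables lead to a direct sum for every nonlinearity

### A. The direct-sum identity

**Theorem 1.** *Let $S$ be homogeneous. For every measurable $\phi$, every $d$ and every $M>0$,*

$$\mathcal E_d(M)=d\,\mathcal E_1(M/d).\tag{4}$$

*If a minimizer exists, then a modular minimizer exists.*

*Proof.* Take a one-variable measure of mass $M/d$ and give one copy of it to each variable. The energies add, which proves "$\le$".

For the reverse inequality, write the stimuli as $(y_1,\dots,y_d;j)$, where $j$ indexes those with a common label. Draw $\omega=(g_1,\dots,g_d,j)$ uniformly, with each $g_i\in G$. It defines a diagonal

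$$x_\omega(s)=(g_1s,\dots,g_ds;\,j),\qquad s\in S .$$

For each fixed $s$, transitivity makes $x_\omega(s)$ a uniformly random stimulus. From a neuron $(a,h)$, form the one-variable neuron

$$a^\omega=\sum_i g_i^{-1}a_i,\qquad h^\omega(s)=h(x_\omega(s)).$$

Let $\bar\rho$ be $1/d$ times the image of $\rho$ under this map, averaged over $\omega$. It has mass $M/d$, and its residual is

$$s-f_{\bar\rho}(s)=\frac1d\sum_i\mathbb E_\omega\,g_i^{-1}\Lambda_i(x_\omega(s)).$$

By Jensen's inequality, the squared norm of this residual is at most $\langle|\Lambda|^2\rangle/d$.

The average of the elements of $G$ sends each $s\in S$ to the mean of $S$, which is zero. It therefore vanishes on $V$. Since the $g_i$ are independent, $\mathbb E_\omega|a^\omega|^2=|a|^2$.

Finally, $Q(h)=\langle h^2\rangle-(1-\eta)\langle h\rangle^2$ gives

$$\mathbb E_\omega Q(h^\omega)=Q(h)-(1-\eta)\operatorname{Var}_\omega\langle h^\omega\rangle .$$

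Adding the three terms,

$$d\,E[\bar\rho]\le E[\rho]-\alpha(1-\eta)\int\operatorname{Var}_\omega\langle h^\omega\rangle\,d\rho .\tag{5}$$

This proves Eq. (4). If $\rho$ is a minimizer, so is $\bar\rho$, and $d$ copies of $\bar\rho$ form a modular minimizer. ∎

For bounded continuous $\phi$, sampling neurons from this minimizer gives modular networks within $O(1/M)$ of the global minimum in the mean-field scaling (SI §1).

### B. When every minimizer is abstract

Some activations leave other minimizers tied with the modular one. The equality case of Eq. (5) lets us exclude this by examining a single variable.

Let $\mathcal N$ be the set of global minimizers of $e$ at the optimal residual of the one-variable problem of mass $M/d$. We say that there is **no tie** if any two neurons of $\mathcal N$ with the same mean $\langle h\rangle$ have the same $|a|$, and coincide when they also have the same $a$.

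**Proposition 1.** *Let $S$ be homogeneous, with $G$ irreducible on $V$. Let $\phi$ be continuous and $\eta<1$. If there is no tie, every minimizer is modular.*

The first consequence covers sigmoids with an arbitrary threshold, which lie outside both families of Ref. [1].

**Corollary 1.** *Let $S=\{\pm1\}$ and $\eta<1$. Suppose $\phi'(x)=e^{-U(x-\theta)}$, where $U$ is even, convex and strictly increasing on $[0,\infty)$. Then every minimizer is modular. This includes the logistic, tanh and erf functions with any threshold $\theta$.*

By Lemma 1, global minima then have $PS\to1$ in the mean-field scaling, provided the optimal output is nonzero.

The second consequence extends the ReLU theorem of Ref. [1] from two categories to any number.

**Corollary 2.** *Let each variable have $C$ categories with centered one-hot labels. Let $\phi$ be ReLU, $\eta<1$, $M\ge Cd$, and*

$$\ell=\sqrt{C\alpha\beta\Big(1+\frac{\eta}{C-1}\Big)}<1 .$$

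*At every global minimum, each nonzero neuron detects one value of one variable. The representation kernel is*

$$K(y,y')=\frac{C\beta(1-\ell)}{\ell}\sum_i\mathbb 1[y_i=y_i'] .$$

## IV. Saturating neurons are purely selective at finite width

Let $\phi_+:[0,\infty)\to[0,\infty)$ be continuous, increasing and strictly concave, with $\phi_+(0)=0$. Extend it to negative arguments by zero (the *threshold* case) or as an odd function (the *odd* case). Define

$$(\kappa,\alpha')=\big(\tfrac14,\,(1+\eta)\alpha\big)\ \text{ in the threshold case},\qquad(\kappa,\alpha')=(1,\alpha)\ \text{ in the odd case}.$$

Let $x_*\ge0$ be the unique minimizer of

$$F(x)=\frac{\beta}{\beta+N\kappa\,\phi_+(x)^2}+N\kappa\alpha'x^2,\qquad N=M/d .\tag{6}$$

**Theorem 2.** *Let $S=\{\pm1\}$ and $\alpha'\beta<\phi_+'(0)^2$, where the slope may be infinite. Then $x_*>0$. At the following widths, the minimal loss is $dF(x_*)$ and every global minimum is as described.*

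- *Threshold case, $M$ a multiple of $2d$. Every neuron has $h=x_*(1\pm y_i)/2$, with $M/2d$ neurons for each $i$ and each sign. The kernel is $\frac{M}{4d}\phi_+(x_*)^2\,(d+y\cdot y')$.*
- *Odd case, $M$ a multiple of $d$. Every neuron has $h=\pm x_*y_i$, with $M/d$ neurons for each $i$. The kernel is $\frac Md\,\phi_+(x_*)^2\,y\cdot y'$.*

Abstraction is thus exact at finite width, however deeply the neurons saturate.

The theorem also revises the picture of single-neuron tuning. Ref. [1] concluded that threshold activations give modular tuning, while odd ones generally give mixed selectivity. Their kernel is correct, but the freedom to rotate the tuning comes from making the activation exactly linear near zero. Strict concavity removes it. At these widths, **no global minimum of a tanh network contains a mixed-selective neuron.**

## V. Graded variables lose abstraction for some nonlinearity

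We now take real-valued variables, normalized to unit variance. They include graded quantities such as reward size, and unbalanced binary variables.

**Theorem 3.** *Let $S\subset\mathbb R$ and $d=2$. Fix any $M>0$, $\eta\in(0,1]$ and $\alpha\beta<1$. The following are equivalent.*

1. *For every bounded continuous $\phi$, some minimizer is abstract.*
2. *The variable is balanced and binary, that is, $S=\{\pm1\}$.*

*If (2) fails, there is a smooth, bounded, strictly increasing $\phi$ for which every minimizer has $PS<1$.*

By Lemma 1, wide networks with this activation have $PS$ bounded away from one in the mean-field scaling.

The proof starts from a linear neuron, for which all rotations of the code tie. A small change in the activation breaks the tie through the distribution of $a\cdot y$. For binary variables, this distribution is always a mixture of rescaled copies of one variable. For any other variable it need not be, and the activation can be designed to reward the difference.

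The departure from $PS=1$ in this construction may be small. The failure is not confined to designed activations, however.

**Proposition 2.** *Take two variables with three equiprobable levels $\{-1,0,1\}$, one stimulus per label, ReLU neurons and $M\ge19$. If $2/5<\eta<1$, that is, if $c>6$, no nonzero global minimum is abstract.*

By Corollary 2, the same nine stimuli give an exactly abstract code when the three levels are reported as categories.

## VI. Extensions

### A. Target-aligned inputs and other losses

Consider the target-aligned kernels of Ref. [1] for binary variables. They have eigenvalue $c_0$ on constants, $c_Y\le c_0$ on the labels, and positive eigenvalues at most $c_Y$ elsewhere.

Their input cost is at least that of Eq. (1) with $\alpha=\lambda_1/c_Y$ and $\eta=c_Y/c_0$. The two costs agree on neurons that depend on one variable. Theorems 1 and 2 and Corollary 1 therefore carry over.

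The proof of Theorem 1 used only convexity and $G$-invariance of the error on each variable. Equation (4) thus also holds for the logistic and softmax cross-entropy losses.

### B. Expansive nonlinearities

Cortical neurons often follow a power law with exponent above one [15]. For such activations the relaxation (2) is not tight, because a small fraction of a very large neuron is almost free. Actual networks then behave differently from the mean-field prediction.

**Theorem 4.** *Let $S=\{\pm1\}$ and $\eta=1$, with one stimulus per label. Suppose that the zero network is not optimal.*

1. *Let $\phi$ be continuous and vanish for $x\le0$, with $\phi(x)/x$ positive and strictly increasing for $x>0$. Let $d=2$ and $M\ge4$. At every global minimum, each stimulus activates exactly one neuron, which responds to no other stimulus. Hence $PS=0$.*
2. *If $\phi(x)=x_+^p$ with $p>1$, $d$ is even and $M\ge2d$, no global minimum is abstract.*

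For $\phi=x_+^p$, $\eta=1$, two variables and four neurons, Theorems 2 and 4 give $PS=1$ for every $p<1$ and $PS=0$ for every $p>1$. ReLU lies exactly on the boundary. A weak bias does not restore abstraction: by compactness, $PS\to0$ in part 1 as $\eta\to1$ at fixed width.

## VII. Discussion

The robustness found in Ref. [1] is broader than was known in one direction and narrower in another. In the mean-field problem, an abstract optimum exists for every activation that admits an optimum, and for every homogeneous variable. Among real-valued variables, the guarantee ends as soon as a third level or an imbalance is introduced.

One line of earlier work derives modularity from nonnegative activity and energy costs [6–8]. Its modularity criteria for several variables concern codes assumed to be affine in the sources. Ref. [6] also shows that a single categorical variable is best stored in category detectors. Here the tuning curves and the activation are unrestricted, additivity is a conclusion, and nonnegativity is unnecessary. Weight decay is known to encourage sharing of neurons between outputs [13]. Theorem 1 identifies tasks on which sharing gains nothing.

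A second line studies how abstraction develops during training, for particular activations [5, 9]. Trained tanh networks can show mixed tuning [1], or modular structure that appears only after a rotation [14]. This does not conflict with Theorem 2. At fixed $\alpha,\beta$ we have $x_*^2=O(d/M)$, so a wide network is nearly linear and rotated codes are nearly optimal. We have not analyzed whether training resolves the difference.

Several ideas have antecedents. Embedding one instance at random among many is the usual route to direct-sum theorems in communication complexity [16]. Distributions whose linear combinations are scale mixtures of themselves are called weakly stable. Step 1 of the proof of Theorem 3 is a finite version of the rigidity of such distributions with atoms [12]. The perturbation in Proposition 2 resembles the stability test for contrast functions in independent component analysis [17].

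We have not classified the vector-valued variables that satisfy Eq. (4). Theorem 2 does not cover the remaining widths, and Theorem 4 does not cover the strong bias of the case $c=1$.

## Supplementary Information

### §1. Proof of Lemma 1

Let $\rho,\rho'$ have the same mass, and build $e$ from $\rho$. Expanding the square gives

$$E[\rho']-E[\rho]=\int e\,d(\rho'-\rho)+\langle|f_{\rho'}-f_\rho|^2\rangle .$$

If $\rho$ is supported on minimizers of $e$, both terms are nonnegative. Then $\rho$ is a minimizer, and any other minimizer has the same output. For necessity, take $\rho'=(1-t)\rho+tM\delta_{(a,h)}$ and let $t\to0$. This proves part 1.

Since $Q(h)\ge\eta\langle h^2\rangle$, a sequence of bounded energy has bounded second moments. It therefore has a weakly convergent subsequence, with no loss of mass. Along it, $\int a\,\zeta(h)\,d\rho$ converges for every bounded continuous $\zeta$, by uniform integrability. For bounded $\phi$, the kernel $\int\phi(h)\phi(h)^Td\rho$ also converges, and $E$ is lower semicontinuous. This proves part 2.

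In the mean-field scaling, the loss of a network equals the energy of $\frac1M\sum_k\delta_{(Ma_k,h_k)}$ with parameters $\alpha_0,\beta_0$. Sampling $M$ neurons independently from a minimizer increases the expected energy by at most $\|\phi\|_\infty^2\int|a|^2d\rho/M$. Global minima therefore form a minimizing sequence, and part 3 follows. ∎

### §2. Proofs for Section III B

**Proposition 1.** Let $\rho$ be a minimizer. Then Eq. (5) is an equality and $\bar\rho$ is a minimizer. So, for $\rho$-almost every neuron, $\langle h^\omega\rangle$ does not depend on $\omega$, and $(a^\omega,h^\omega)\in\mathcal N$ for all $\omega$. As there is no tie,

$$|a^\omega|^2=|a|^2+2\sum_{i<l}g_i^{-1}a_i\cdot g_l^{-1}a_l$$

is constant, and equals its mean $|a|^2$.

Averaging over all group elements except $g_i$ and $g_l$ shows that $g_i^{-1}a_i\cdot g_l^{-1}a_l=0$ for all $g_i,g_l$. By irreducibility, the orbit of a nonzero vector spans $V$. Hence at most one block $a_i$ is nonzero.

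Now $a^\omega$ depends only on $g_i$, and so does $h^\omega$, again because there is no tie. Any two stimuli with the same $y_i$ can be written as $x_\omega(s)$ and $x_{\omega'}(s)$ with the same $s$ and $g_i$. Thus $h$ depends only on $y_i$. ∎

**One binary variable.** The optimal output is unique, so by symmetry it is odd, and $\Lambda=\ell y$ for some $\ell$. Write

$$h=m+\delta y,\qquad D=\tfrac12[\phi(m+\delta)-\phi(m-\delta)].$$

Minimizing Eq. (3) over $a$ gives $a=\ell D/\beta$ and leaves

$$J(m,\delta)=\alpha(\delta^2+\eta m^2)-\ell^2D^2/\beta .\tag{7}$$

A minimizer of $J$ with $a=0$ has $m=\delta=0$. So there is no tie if each $m$ occurs with at most one value of $|\delta|$.

**Corollary 1.** At a minimizer of $J$ with $\delta>0$, divide the equation $\partial_mJ=0$ by $\partial_\delta J=0$. With $w=\theta-m$, this gives

$$\frac{\eta m}{\delta}=\frac{\phi'(m+\delta)-\phi'(m-\delta)}{\phi'(m+\delta)+\phi'(m-\delta)}=\tanh\frac{U(\delta+w)-U(\delta-w)}{2}.$$

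The right side has the sign of $w$.

If $\theta>0$, this forces $0<m<\theta$. For such $m$, the left side strictly decreases in $\delta$, while the right side is nondecreasing by convexity of $U$. So $\delta$ is unique. A minimizer with $\delta=0$ has $m=0$, which is outside this range. The case $\theta<0$ follows by reflection.

If $\theta=0$, then $m=0$. Here $D=\phi(\delta)-\phi(0)$ is strictly concave for $\delta\ge0$, so $J(0,\delta)$ has at most one minimizer in $\delta^2$, as shown in §3. ∎

**Corollary 2.** Consider one variable with the trial residual $\Lambda=\ell s$, and write $h_\pm=\max(\pm h,0)$. Minimizing $e$ over $a$ leaves $\alpha Q(h)-\ell^2\operatorname{Var}(h_+)/(C\beta)$. We have

$$Q(h)=Q(h_+)+Q(h_-)+2(1-\eta)\langle h_+\rangle\langle h_-\rangle\ge Q(h_+),\tag{8}$$

with equality only if $h\ge0$. Also $\operatorname{Var}h_+\le(C-1)\langle h_+\rangle^2$, with equality only if $h_+$ is nonzero on at most one value.

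By the choice of $\ell$, it follows that $e\ge0$. Equality holds exactly for $h=x\mathbb 1_{\{s\}}$ and $a=\ell xs/(C\beta)$, with $x\ge0$ and $s\in S$.

One such neuron per category, with $x^2=C\beta(1-\ell)/\ell$, has output $(1-\ell)s$. Padded with zero neurons, this is a minimizer by Lemma 1, and there is no tie. Its direct sum is an actual network when $M\ge Cd$, so every global minimum is a minimizer. By Proposition 1 it consists of such detectors. Uniqueness of the output fixes the sum of $x^2$ for each variable and category, which gives the kernel. ∎

### §3. Proof of Theorem 2

The function $\Phi(t)=\phi_+(\sqrt t)^2$ is strictly concave. Indeed, at $t=x^2$ its right derivative is $[\phi_+(x)/x]\,\phi_+'(x)$, a product of positive, strictly decreasing functions. So $F$ is strictly convex and coercive in $t$, and $x_*>0$ exactly when $\alpha'\beta<\phi_+'(0)^2$.

We first locate the minimizers of Eq. (7), taking $\delta\ge0$.

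*Odd case.* We have $D\le\phi_+(\delta)$. This follows from concavity when $|m|\le\delta$ and from subadditivity when $|m|>\delta$. Setting $m=0$ therefore strictly lowers $J$ unless $m$ is already zero.

*Threshold case.* Put $z=m+\delta$ and $z'=m-\delta$, so that

$$\delta^2+\eta m^2=\tfrac{1+\eta}{4}(z^2+z'^2)-\tfrac{1-\eta}{2}zz'.$$

If $z'<0$, replacing $(z,z')$ by $(z_+,0)$ preserves $D$ and strictly lowers the cost. If $z'>0$, replacing it by $(z-z',0)$ strictly lowers the cost and, by subadditivity, does not decrease $D$. So $z'=0$.

In both cases the neuron has the form stated in the theorem, with some amplitude $x$, and

$$D^2=\kappa\Phi(x^2),\qquad J=\kappa\big[\alpha'x^2-\ell^2\Phi(x^2)/\beta\big].$$

Now take $N$ one-variable neurons of amplitude $x_*$. In the threshold case give half of them each sign, so that their constant outputs cancel. With the optimal readout, the residual is $\ell y$, where $\ell=\beta/(\beta+N\kappa\Phi(x_*^2))$, and the loss is $F(x_*)$.

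At $t=x_*^2$, the one-sided derivatives of $F$ in $t$ are $N$ times those of $J$ with this $\ell$. Since $J$ is strictly convex in $t$, the amplitude $x_*$ is its unique minimizer. By Lemma 1, this network is a one-variable minimizer, and $\mathcal N$ consists of one neuron and its mirror image.

By Theorem 1, the direct sum attains $\mathcal E_d(M)$, so every global minimum is a minimizer. The proof of Proposition 1 now applies. It does so even for $\eta=1$, because all members of $\mathcal N$ have the same $|a|$ and are determined by $a$. Every neuron is therefore a member of $\mathcal N$ attached to one variable. The unique output $(1-\ell)y$ fixes the number of neurons per variable and, in the threshold case, per sign. The kernels follow by summation. ∎

### §4. Proofs for Section V

**Theorem 3.** Theorem 1 and Lemma 1 show that (2) implies (1). Suppose that $S\ne\{\pm1\}$. Then $S$ contains two values $s_1,s_2$ with $|s_1|\ne|s_2|$.

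Multiplying readouts by $t$ and the measure by $1/t$ changes $(\alpha,\beta,M)$ into $(t\alpha,\beta/t,M/t)$. We may therefore assume $\alpha=\beta=\lambda<1$.

Choose $u,v>0$ with $u^2+v^2=2(1-\lambda)/M$ and with $u/v$ outside the countable field $\mathbb Q(S)$. A number then has at most one expression $us+vs'$ with $s,s'\in\mathbb Q(S)$. Put

$$Z=S\cup(-S),\qquad T=uZ+vZ,\qquad X_1=uy_1+vy_2,\qquad X_2=vy_1-uy_2 .$$

*Step 1: a test that only mixtures pass.* There is a function $\chi:T\to[-1,1]$ such that

$$\gamma:=\tfrac12\langle\chi(X_1)+\chi(X_2)\rangle>0,\qquad\langle\chi(wy_1)\rangle\le0\ \text{ whenever } wS\subset T .\tag{9}$$

If $0\in S$, with probability $\pi_0$, take $\chi=\pi_0-\mathbb 1_{\{0\}}$. Each $X_j$ vanishes with probability $\pi_0^2$, while $wy_1$ vanishes with probability at least $\pi_0$.

If $0\notin S$, let $\chi$ be the indicator of the point $us_1+vs_2$. Then $\gamma>0$. If $wS\subset T$, then $w=\xi u+\xi'v$ with $\xi,\xi'\in\mathbb Q(S)$. Uniqueness of the expression gives $\xi Z\subset Z$ and $\xi'Z\subset Z$. As $Z$ is finite and omits zero, $|\xi|=|\xi'|=1$. So $wy_1$ never equals $us_1+vs_2$.

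*Step 2: a smooth test.* There are finitely many functions $S^2\to T$. We can therefore choose $\tau\in(0,1)$ so small that any of them within uniform distance $\tau$ of a linear function $a\cdot y$ is itself linear. Require also that the intervals $[t-\tau,t+\tau]$, $t\in T$, be disjoint.

Let $R=1+\max T$ and $\nu=\gamma/(3R^3)$. Let $\pi_{\min}$ be the smallest probability of a label. For large $B$, there is a smooth function $\Gamma$ with

$$\Gamma(x)=\chi(t)-B(x-t)^2+\nu x^3\quad\text{for }|x-t|\le\tau,\ t\in T,$$

and $\Gamma\le-2/\pi_{\min}$ elsewhere. In particular $\Gamma\le2$ everywhere. By Eq. (9),

$$\tfrac12\langle\Gamma(X_1)+\Gamma(X_2)\rangle\ge2\gamma/3.\tag{10}$$

*Claim. If $X=a\cdot y$ has $\langle\Gamma(X)\rangle\ge2\gamma/3$, then $|X|<R$ and $\Gamma'(X)$ is not additive.*

Every value of $X$ is within $\tau$ of $T$, since otherwise $\langle\Gamma(X)\rangle\le0$. So $|X|<R$, and rounding $X$ to $T$ gives a linear function $X^*$. If $a_1a_2=0$, then $X^*=wy_i$ for some $w$ and $i$, and Eq. (9) gives $\langle\Gamma(X)\rangle\le\gamma/3$. Hence $a_1a_2\ne0$. Now

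$$\Gamma'(X)=-2B(X-X^*)+3\nu X^2$$

is an additive function plus $6\nu a_1a_2\,y_1y_2$. This proves the claim.

*Step 3: the activation.* Let $\phi_0$ be smooth and bounded, with $\phi_0(x)=x$ on $[-R,R]$ and $0<\phi_0'<1$ elsewhere. Let $\zeta$ be smooth and compactly supported, with $x\zeta(x)=\Gamma(x)-\Gamma(0)$ on $[-R,R]$. Set

$$\phi_\epsilon=\phi_0+\epsilon\zeta .$$

This is strictly increasing for small $\epsilon>0$. Write $E_\epsilon$ for its energy.

With $X=a\cdot y$, completing the square gives

$$E_0[\rho]=2(2\lambda-\lambda^2)+\langle|(1-\lambda)y-f_\rho|^2\rangle+\lambda\int\mathcal R\,d\rho ,$$

$$\mathcal R=\operatorname{Var}\big(X-\phi_0(h)\big)+\big[\operatorname{Var}h-\operatorname{Var}\phi_0(h)\big]+\eta\langle h\rangle^2 .$$

All three terms of $\mathcal R$ are nonnegative, since $\phi_0$ is 1-Lipschitz. If they vanish, the values of $h$ span an interval that contains zero and on which $\phi_0$ preserves distances. So $\mathcal R=0$ exactly when $h=X$ and $|X|\le R$.

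Let $\rho_*$ put mass $M/2$ on each of the neurons $((u,v),X_1)$ and $((v,-u),X_2)$. Its output is $(1-\lambda)y$. Thus $\rho_*$ minimizes $E_0$, and every minimizer of $E_0$ has residual $\lambda y$ and is supported on $\{\mathcal R=0\}$.

*Step 4: passage to the limit.* Suppose that $E_\epsilon$ has an abstract minimizer $\rho_\epsilon$ along a sequence $\epsilon\downarrow0$. By §1, a subsequence converges weakly to some $\rho_0$ of mass $M$. Uniformly over measures with bounded second moments,

$$E_\epsilon[\rho]=E_0[\rho]-2\epsilon\Delta[\rho]+O(\epsilon^2),\qquad\Delta[\rho]=\int\langle(a\cdot\Lambda_0)\,\zeta(h)\rangle\,d\rho ,$$

where $\Lambda_0$ is the residual of $\rho$ under $\phi_0$.

We have $E_\epsilon[\rho_\epsilon]\le E_\epsilon[\rho_*]$ and $E_0[\rho_\epsilon]\ge E_0[\rho_*]$. It follows that $\rho_0$ minimizes $E_0$ and that $\Delta[\rho_0]\ge\Delta[\rho_*]$. On minimizers of $E_0$,

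$$\Delta[\rho]=\lambda\int\big[\langle\Gamma(X)\rangle-\Gamma(0)\big]\,d\rho .$$

By Eq. (10), some neuron $(a,X)$ in the support of $\rho_0$ has $\langle\Gamma(X)\rangle\ge2\gamma/3$.

Choose neurons $(a_\epsilon,h_\epsilon)$ in the support of $\rho_\epsilon$ that converge to it. By the claim, $|h_\epsilon|<R$ for small $\epsilon$. Let $\Lambda_\epsilon$ be the residual of $\rho_\epsilon$, and put $Y_\epsilon=a_\epsilon\cdot\Lambda_\epsilon/\lambda$, which tends to $X$. Stationarity of $e$ in $h$ reads

$$h_\epsilon=(1-\eta)\langle h_\epsilon\rangle+Y_\epsilon\,[1+\epsilon\zeta'(h_\epsilon)].$$

Therefore

$$\phi_\epsilon(h_\epsilon)=\text{const}+Y_\epsilon+\epsilon\big[Y_\epsilon\zeta'(h_\epsilon)+\zeta(h_\epsilon)\big].$$

Average this over stimuli with a common label. Since $\rho_\epsilon$ is abstract, the left side and $Y_\epsilon$ both become additive. Hence so does the bracket, and so does its limit $X\zeta'(X)+\zeta(X)=\Gamma'(X)$. This contradicts the claim.

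So for all small $\epsilon>0$, no minimizer is abstract. The optimal output tends to $(1-\lambda)y$, so Section II B gives $PS<1$. ∎

**Proposition 2.** For ReLU, the least penalty for a given output is proportional to the gauge of the convex hull of the compact set $\{a\,h_+:|a|=Q(h)=1\}\subset\mathbb R^{18}$. By Carathéodory's theorem, 19 neurons attain the relaxed optimum. Every global minimum is thus a minimizer.

Suppose that a nonzero one is abstract. Its residual is additive. Being unique, it also respects sign changes and the exchange of the two variables. On three levels this forces $\Lambda=\ell y$.

As $e$ is homogeneous of degree two, its minimum is zero. Every nonzero neuron therefore maximizes $|\langle y\,h_+\rangle|^2/Q(h)$. By Eq. (8), $h\ge0$. Minimizing $e$ over nonnegative $h$ gives

$$h=(w\cdot y+b)_+,\qquad w=\ell a/\alpha,\qquad b=(1-\eta)\langle h\rangle>0 .$$

Some value of $w\cdot y+b$ is negative, since otherwise $\langle h\rangle=b$. Additivity on the four corners $(\pm1,\pm1)$ then forces $w_1w_2=0$. Up to scale and symmetry, $h=(y_1+b)_+$ with $0<b<1$. The equation for $b$ gives

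$$b=\frac{1-\eta}{1+2\eta}.$$

Put $A=(1+b)/3$. Then $Q(h)=\langle h(h-b)\rangle=\langle y_1h\rangle=A$. For small $t\ne0$, the neuron $h+t\,y_2\,\mathbb 1[y_1\ge0]$ is nonnegative and has ratio

$$\frac{A^2+(4/9)^2t^2}{A+(4/9)t^2}.$$

This exceeds the original ratio $A$ when $A<4/9$, that is, when $\eta>2/5$. This is a contradiction. ∎

### §5. Proof of Theorem 4

**Part 1.** Let $\psi(t)=\phi^{-1}(\sqrt t)^2$, using the inverse on $[0,\infty)$. The ratio $\psi(t)/t$ is strictly decreasing. So $\sum_k\psi(t_k)\ge\psi(\sum_kt_k)$, with equality only if at most one $t_k$ is nonzero.

For each of the four labels, put

$$\hat y=y/\sqrt2,\qquad A_y^2=\sum_k(a_k\cdot\hat y)_+^2,\qquad R_y^2=\sum_k\phi(h_k(y))^2 .$$

The four vectors $\hat y$ are an orthonormal basis and its negatives, so $\sum_yA_y^2=\sum_k|a_k|^2$. By Cauchy–Schwarz, $\hat y\cdot f(y)\le A_yR_y$. The loss is therefore at least $\sum_yj(A_y,R_y)$, where

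$$j(A,R)=\tfrac14(\sqrt2-AR)_+^2+\tfrac\alpha4\psi(R^2)+\beta A^2 .$$

Since the zero network is not optimal, every minimizer of $j$ has $0<AR<\sqrt2$. The bound $4\min j$ is attained by four neurons, each responding with rate $R$ to one label and reading out along $A\hat y$.

At a global minimum, all these inequalities are thus equalities. Exactly one neuron is active for each $y$, and its readout is a positive multiple of $\hat y$. Different labels therefore use different neurons. The coding vectors in the two contexts have disjoint supports, so $PS=0$.

**Part 2.** Let $q=2/p<2$ and $\mu=2/(p+1)<1$. In an abstract network, each neuron has rate $r=m+b\cdot y\ge0$, so $m\ge|b|$. We claim that

$$\langle h^2\rangle\ge\langle r^q\rangle\ge2^{q-1}|b|^q .$$

To see this, pair $y$ with $-y$, and let $G(x)=\frac12[(m+x)^q+(m-x)^q]$. If $q\le1$, subadditivity gives $G\ge2^{q-1}m^q$. If $1<q<2$, the binomial series shows that $G$ is convex in $x^2$. Jensen's inequality then gives $\langle r^q\rangle\ge G(|b|)\ge2^{q-1}|b|^q$.

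Define $c_1>0$ by $\min_{AB=w}[\beta A^2+\alpha2^{q-1}B^q]=c_1w^\mu$. Put $w_k=|a_k||b_k|$ and $W=\sum_ka_kb_k^T$, with singular values $\sigma_1\ge\dots\ge\sigma_d$. The loss of the abstract network is at least

$$\|I-W\|_F^2+\Big|\sum_ka_km_k\Big|^2+c_1\sum_kw_k^\mu .\tag{11}$$

For any set $\mathcal K$ of neurons, the best low-rank approximation in nuclear norm gives $\sum_{k\notin\mathcal K}w_k\ge\sum_{i>|\mathcal K|}\sigma_i$. Taking $\mathcal K=\{k:w_k>t\}$ yields

$$\sum_k\min(w_k,t)\ge\sum_i\min(\sigma_i,t)\qquad\text{for all }t>0.$$

Integrating against $t^{\mu-2}\,dt$ gives $\sum_kw_k^\mu\ge\sum_i\sigma_i^\mu$. Equality requires equality for small $t$, so the number of nonzero $w_k$ must equal the rank of $W$. Also $\|I-W\|_F^2\ge\sum_i(1-\sigma_i)^2$. The loss is thus at least

$$L_*=d\min_{\sigma\ge0}\big[(1-\sigma)^2+c_1\sigma^\mu\big].$$

A nonzero abstract network cannot attain $L_*$. In the equality case, neurons with $w_k=0$ must vanish, and the remaining readouts are linearly independent. Their offsets $m_k$ are positive, so the middle term of Eq. (11) is positive.

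Finally, split the variables into pairs and use the four neurons of part 1 for each pair, with rate $2B$ and readout norm $A/\sqrt2$. The output is $AB\,y$, and the penalty per variable is $\beta A^2+\alpha2^{q-1}B^q$. Optimizing $A$ and $B$ gives loss $L_*$ with $2d$ neurons. So no global minimum is abstract. ∎
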